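# A Polynomial-Time Reduction from Change Point Localization to High-Confidence Detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of a change in a high-dimensional covariance matrix rely on data-adaptive weights, designed by hand for each detection statistic. This paper automates the design, for any test and any model with independent observations and a single change. Suppose a two-sample test on $m$ observations has level $e^{-D}$ when both samples come from the equal mixture of the pre- and post-change laws. If the change lies at least $50m$ observations from each end, we locate it to within $O(m/D)$, with probability close to one when $D$ is large and the type II error is small. The test is used as a black box, and the number of calls is polynomial in the sample size even when the level is exponentially small. Consequently, up to constant factors in the sample size $n$, polynomial-time localization to within $h=o(n)$ is equivalent to polynomial-time, distribution-free detection at level $e^{-cn/h}$. We give applications to covariance changes and to the recovery of a Gaussian shift.

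**Key words and phrases:** Black-box reduction; Change point localization; Computational complexity; Covariance change; Data-adaptive weights.

## 1. Introduction

Since Page (1954), change point analysis has had two tasks: to decide whether a distribution has changed, and to say when. In low dimensions one cumulative sum (CUSUM) statistic serves both. In high dimensions they come apart, because a statistic may certify a change without revealing which features of a single observation carry it.

For covariance matrices there are many tests. They use sums of squares (Li and Chen, 2012), maxima (Cai et al., 2013), multi-level thresholding (Chen et al., 2019) and semidefinite relaxations (Moen, 2024). Localization has been developed one method at a time. Wang et al. (2021) project on an estimated eigenvector, Dette et al. (2022) screen entries, and Luo et al. (2026) estimate a leading direction of a moment tensor. Model-free methods (Londschien et al., 2023; Hore and Ramdas, 2026) accept a general classifier or score, but their precision depends on having a good one.

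Xu et al. (in press) integrate the two tasks. From the entrywise statistics that drive their test, they build a weight matrix $\boldsymbol\Gamma+\boldsymbol\delta\boldsymbol\delta^\top$ for a CUSUM-type estimator. They prove consistency and leave optimal estimation open. Their weights are tailored to one test, which raises a general question. Can weights be extracted efficiently from *any* test, so that all of its evidence becomes precision?

Known reductions lose most of that evidence. Canonne et al. (2019), followed by Yadav et al. (2026), apply a test to consecutive blocks. The error is then the sample size $m$ that the test needs. For a covariance change of operator norm $\kappa$ in dimension $p$, this gives $p/\kappa^2$, whereas $1/\kappa^2$ is attainable.

In learning theory, the hybrid argument of Yao (1982) and related constructions turn a yes/no oracle into a weak predictor (Helmbold and Warmuth, 1995; Kothari and Livni, 2018; Daskalakis and Golowich, 2024). They are not designed to exploit an exponentially small level. Vadhan and Zheng (2012) obtain predictors of the strength needed here, but their reduction draws polynomially many fresh samples. A change point problem offers only one sequence.

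If computation were free, the chain rule for relative entropy would suggest the error $m/D$ for a test of level $e^{-D}$. One predicts each sample label from the fraction of completions of the labelling that the test rejects. This fraction starts at $e^{-D}$ or less, so estimating it by simulation takes at least about $e^D$ calls. In the example above, $D$ is at least of order $p$. The obstacle is therefore computational.

This paper removes the obstacle, at the price of a constant factor in the sample size. There are three contributions.

1. From a test with level $e^{-D}$ under the pooled law and small type II error, we learn a single-observation score with squared signal-to-noise ratio at least of order $D/m$. This takes $25m$ labelled observations and polynomially many calls (Proposition 1). To our knowledge, no earlier reduction attains this ratio with both linear sample size and polynomial time.
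2. For independent observations with one change away from the ends, the score gives an estimator with error $O(m/D)$, a test and a confidence interval (Theorem 1). With a simple converse, this makes localization and high-confidence detection computationally equivalent in every such model (Corollary 1).
3. In the Gaussian shift model the score can be replaced by a linear weight vector. Thus a test with a near-optimal type I error exponent yields an estimator correlated with the signal (Corollary 3).

Section 2 describes the procedure and Section 3 states its guarantees. Section 4 gives applications and Section 5 concludes. Proofs are in the Supplementary Materials at the end.

**Notations.** For a matrix $\boldsymbol A$, $\|\boldsymbol A\|_{\max}$ is its largest absolute entry and $\|\boldsymbol A\|_{\rm op}$ its operator norm. For a vector, $\|\cdot\|$ is the Euclidean norm. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $\mathbb I$ for an indicator. Arithmetic operations and elementary functions have unit cost.

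## 2. Methodology

Let $X_1,\dots,X_n$ be independent elements of a measurable space $\mathcal X$, with
$$X_i\sim P\quad(i\le k_0),\qquad X_i\sim Q\quad(i>k_0).$$
The laws $P$ and $Q$ are unknown. We assume $k_1\le k_0\le k_2$ for known trimming points, for example $k_1=\lceil c_1n\rceil$ and $k_2=\lfloor c_2n\rfloor$ with $0<c_1<c_2<1$. Put $n_0=\min(k_1,n-k_2)$ and $\bar P=(P+Q)/2$.

The trimmed ends supply labelled data. Toss a fair sign $Y$. Pair it with an unused observation from the left end if $Y=-1$, and from the right end if $Y=1$. Repeating this gives up to $n_0$ independent pairs $W=(X,Y)$, whose law we call $\mu$. Let $\mu_0$ be the law under which $X\sim\bar P$ and $Y$ is an independent fair sign.

A *test* is a measurable map $\phi:(\mathcal X\times\{\pm1\})^m\to\{0,1\}$, where $1$ means rejection. Randomized tests are included by attaching independent random bits to each observation.

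A test for two samples of fixed size $m'$ is also included. Take $m=3m'$, use the first $m'$ observations of each label, and accept if there are too few. This does not increase the level and adds at most $2e^{-m'/6}$ to the type II error.

### 2.1 Change point localization

A *score* is a function $u:\mathcal X\to[-1,1]$. Given a score and a centering $\hat b$, define
$$T_u(k)=\sum_{i=k+1}^{k_2}\{u(X_i)-\hat b\},\qquad \hat k_0\in\arg\max_{k_1\le k\le k_2}T_u(k).\tag{2.1}$$
We measure the quality of a score by
$$G(u)=a(u)-\frac{v(u)}{10},\qquad a(u)=\mathbb E_\mu Yu(X)=\frac{\mathbb E_Qu-\mathbb E_Pu}{2},\qquad v(u)=\mathbb E_{\bar P}u^2.$$
The functional $G$ is concave. If $G(u)\ge\gamma>0$, then $a(u)^2/v(u)\ge2\gamma/5$.

**Remark 1.** The rank-one part of the statistic of Xu et al. (in press) uses the score $\boldsymbol\delta^\top\mathrm{vech}(\dot{\boldsymbol X}\dot{\boldsymbol X}^\top)$, where $\dot{\boldsymbol X}$ is a centered observation. Here the form of the score is left to the test.

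### 2.2 Data-adaptive score selection

Assume $50m\le n_0$ and fix a tolerance $\beta\in(0,1/4]$.

#### 2.2.1 Construction of a score from a test

Fix a test $\phi$ and a trial exponent $d>0$. Put
$$\lambda=\frac{d}{\log(1/\beta)},\qquad M=\big\lceil 8m^2\beta^{-2}\log(4m/\beta)\big\rceil .$$
Arrange $25m$ labelled observations $W_{t,j}=(X_{t,j},Y_{t,j})$ in blocks $B_t=(W_{t,0},\dots,W_{t,24})$, $1\le t\le m$. The *pool* $R_t$ is the list of all members of $B_{t+1},\dots,B_m$. Starting from an empty list $C_0$, do the following for $t=1,\dots,m$.

1. Draw $S_{t,1},\dots,S_{t,M}$ independently, each a uniformly random ordered sample of size $m-t$ without replacement from $R_t$. Define
$$\hat f_t(x,y)=\beta+1-\frac1M\sum_{l=1}^M\phi\big(C_{t-1},(x,y),S_{t,l}\big).\tag{2.2}$$
2. Define
$$u_t(x)=\frac{\hat f_t(x,1)^{-\lambda}-\hat f_t(x,-1)^{-\lambda}}{\hat f_t(x,1)^{-\lambda}+\hat f_t(x,-1)^{-\lambda}}.\tag{2.3}$$
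3. Draw an artificial label $Z_t=\pm1$ with probabilities $\{1\pm u_t(X_{t,0})\}/2$. Append $(X_{t,0},Z_t)$ to $C_{t-1}$ to form $C_t$.

The output is $u=m^{-1}\sum_{t=1}^m u_t$.

**Remark 2.** The test is evaluated on hybrids of artificial and genuine labels. With uniform artificial labels, rejections could soon become too rare to observe. Step 3 steers the labels toward rejection, so no rare probability has to be estimated.

Steering overfits the pool, and the 24 additional members of each block are there to control this. By exchangeability, $u_t$ predicts their labels as well as it predicts that of $W_{t,0}$. The gain is collected 24 times, while the information spent on steering is charged once.

#### 2.2.2 Selection of the test and the exponent

Let $\phi_1,\dots,\phi_J$ be candidate tests. Run the construction on the same training sample for each test and each $d\in\{1,2,4,\dots\}$ with $d\le2m$.

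Take a fresh validation sample of $25m$ labelled observations. Call a candidate *confirmed* if the validation mean of $Yu(X)-u(X)^2/20$ is at least $d/(16m)$.

Choose a confirmed candidate with the largest $d$, and denote this value by $\hat d$. Use its score in (2.1), with $\hat b$ the validation mean of $u(X)$. If no candidate is confirmed, put $\hat d=0$ and $\hat k_0=k_1$.

#### 2.2.3 Threshold selection

Often only a statistic $T$ is available, and resampling cannot calibrate it at an exponentially small level. No calibration is needed. Let $L=\lceil2\beta^{-1}\log(1/\beta)\rceil$ and assume $(50+L)m\le n_0$. Evaluate $T$ on $L$ further labelled samples of size $m$, obtaining $T^{(1)},\dots,T^{(L)}$. Use the tests $\mathbb I\{T\ge T^{(l)}\}$ as candidates. Lemma 2 in Section S4 justifies this choice.

### 2.3 Existence of the change point

For a chosen $d_0>0$, declare a change if $\hat d\ge d_0$. In that case report the interval $\hat k_0\pm xm/\hat d$, where $x>0$ sets the coverage. Otherwise report $[k_1,k_2]$. Theorem 1(a) bounds the size of this test and the non-coverage of this interval, with no assumption on the candidates.

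## 3. Theoretical Properties

**Assumption 1.** For some $D\ge1$, the test $\phi$ satisfies the following.

(a) *Level under the pooled law:* there is a set $\mathcal E\subseteq\mathcal X^m$ with $\bar P^m(\mathcal E)\ge1-\beta$ such that
$$\mu_0^m\{\phi=1,\ (X_1,\dots,X_m)\in\mathcal E\}\le e^{-D}.$$

(b) *Power:* $\mu^m\{\phi=0\}\le\beta$.

Part (a) holds with $\mathcal E=\mathcal X^m$ for every distribution-free test of level $e^{-D}$, including permutation tests. Nothing is assumed about the form of $\phi$, or about the dimension or tails of the data.

**Remark 3.** Validity under $P$ and under $Q$ cannot replace validity under $\bar P$. Let $\epsilon=2\log(2/\beta)/m$ with $m$ large. Let $P$ put mass $\epsilon$ on $-1$ and $Q$ put mass $\epsilon$ on $1$, with the remaining mass at $0$.

The test that rejects when both nonzero values occur satisfies (b), and never rejects under $P$ alone or $Q$ alone. Yet a stretch of $1/(10\epsilon)$ observations is identically zero with probability at least $0.9$. An error of order $1/\epsilon$ is therefore unavoidable.

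**Proposition 1.** *Under Assumption 1, the score of Section 2.2.1 with $d=D$ satisfies*
$$G(u)\ge\frac{D}{12m}$$
*with probability at least $1-5\sqrt\beta-4e^{-D/400}$. Constructing $u$ takes $2mM$ calls to $\phi$, as does each evaluation of $u$.*

**Theorem 1.** *Let $50m\le n_0$. The procedure of Sections 2.1–2.2.2 uses $O\{Jnm^3\beta^{-2}\log^2(m/\beta)\}$ calls to the tests and polynomially many other operations. There is a universal constant $c>0$ such that the following hold for all $x>0$.*

(a) *For all $P$ and $Q$, all tests and all $d_0>0$,*
$$\mathbb P\Big\{\hat d\ge d_0,\ |\hat k_0-k_0|\ge\frac{xm}{\hat d}\Big\}\le8Je^{-cd_0}+2e^{-cx}.$$
*If $P=Q$, then $\mathbb P\{\hat d\ge d_0\}\le8Je^{-cd_0}$.*

(b) *If one of the tests satisfies Assumption 1, then with probability at least $1-5\sqrt\beta-12Je^{-cD}-2e^{-cx}$,*
$$\hat d>\frac D2\qquad\text{and}\qquad|\hat k_0-k_0|<\frac{2xm}{D}.$$

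The procedure does not need to know $D$, or which test is the useful one.

The next result shows that the rate $m/D$ is the right one: a more precise estimator would produce a more significant test. It adapts the classifier-accuracy test (Friedman, 2004; Gerber et al., 2023).

**Theorem 2.** *Let $\tilde k$ be any estimator for sequences of length $n$. Let $h\ge0$ be an integer with $2h+1\le k_2-k_1$, and put $H=\lfloor n/(2h+1)\rfloor$. There is a test on $5n$ labelled observations that makes at most $H$ calls to $\tilde k$ and has the following properties.*

(a) *Its level is at most $e^{-H/18}$ whenever the observations are i.i.d. and independent of the labels.*

(b) *If $\mathbb P\{|\tilde k-k_0|>h\}\le\epsilon$ at $(P,Q)$ for every $k_0\in[k_1,k_2]$, then its type II error at $(P,Q)$ is at most $6\epsilon+3e^{-H/18}$.*

To combine the two theorems, consider any sequence of classes $\mathcal P_\nu$ of pairs $(P,Q)$. Let $n=n_\nu$ and $h=h_\nu\ge1$ be known integers with $n/h\to\infty$, and fix the trimming proportions $c_1,c_2$. Call a randomized procedure *efficient* if its running time is polynomial in $n$ and in the size of one observation.

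**Corollary 1.** *The following statements are equivalent.*

(T) *For some constants $C,c'>0$ there is an efficient test on $Cn$ labelled observations such that, for all large $\nu$, its level is at most $e^{-c'n/h}$ under every i.i.d. null and its power is at least $1/2$ throughout $\mathcal P_\nu$.*

(L) *For every $\epsilon>0$ there are a constant $C$ and an efficient estimator for sequences of length $Cn$ such that, for all large $\nu$, its error is at most $Ch$ with probability at least $1-\epsilon$, uniformly over $\mathcal P_\nu$ and the trimmed range of $k_0$.*

Thus algorithms and hardness results for either task transfer to the other.

## 4. Applications

### 4.1 Covariance changes

Let $P$ and $Q$ be laws on $\mathbb R^p$ with a common unknown mean and covariance matrices $\boldsymbol\Sigma_1\ne\boldsymbol\Sigma_2$. Put $\boldsymbol\Delta=\boldsymbol\Sigma_2-\boldsymbol\Sigma_1$, and fix $c_1,c_2$.

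**Corollary 2.** *For every $\epsilon>0$ there are a constant $C=C(\epsilon,c_1,c_2)$ and one efficient estimator, not depending on $\sigma$ or $\boldsymbol\Delta$, such that*
$$\mathbb P\{|\hat k_0-k_0|>C\sigma^4/\kappa^2\}\le\epsilon$$
*in each of the following cases.*

(a) *Under $P$ and $Q$ every centered coordinate has $\psi_2$-norm at most $\sigma$, $\kappa=\|\boldsymbol\Delta\|_{\max}$, and $n\kappa^2\ge C\sigma^4\log(2p)$.*

(b) *Under $P$ and $Q$ every centered projection on a unit vector has $\psi_2$-norm at most $\sigma$, $\kappa=\|\boldsymbol\Delta\|_{\rm op}$, and $n\kappa^2\ge C\sigma^4p$.*

Case (a) has the tail condition of Xu et al. (in press). Their theorem gives consistency when every nonzero entry of $\boldsymbol\Delta$ is at least of order $\log(np)/\sqrt n$.

In case (b), the rate matches the lower bound of Luo et al. (2026). They allow dependence and several changes, but attain this rate only when $n\kappa^2/\sigma^4\gg p(p+\log n)$.

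For these two statistics a score could also be found by hand. The proof here needs only a tail bound for the statistic, and any further statistic can be added to the list.

### 4.2 Linear weights

A common idealization of the vectorized difference of sample covariance matrices is the Gaussian shift $\boldsymbol\theta+\boldsymbol\varepsilon$, with $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_q)$. In this model a rank-one weight can be computed from any test.

**Corollary 3.** *Let $\rho\ge1$, $D\ge1$ and $\beta\le1/4$ be known, and let $\|\boldsymbol\theta\|\le\rho$. Suppose $\varphi:\mathbb R^q\to\{0,1\}$ satisfies*
$$\mathbb P\{\varphi(\boldsymbol\varepsilon)=1\}\le e^{-2D-1},\qquad\mathbb P\{\varphi(\boldsymbol\theta+\boldsymbol\varepsilon)=0\}\le\beta .$$
*From 25 independent copies of $\boldsymbol\theta+\boldsymbol\varepsilon$, using a number of calls and operations polynomial in $(q,\rho,1/\beta)$, one can compute a unit vector $\hat{\boldsymbol\delta}$ such that*
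$$\hat{\boldsymbol\delta}^\top\boldsymbol\theta\ge\sqrt D/13$$
*with probability at least $1-6\sqrt\beta-4e^{-D/400}$.*

Conversely, if $\hat{\boldsymbol\delta}^\top\boldsymbol\theta\ge b>0$, then thresholding the projection of a fresh copy at $b/2$ has both errors at most $e^{-b^2/8}$.

Hence, for signals of known large norm, polynomial in $q$, efficient estimation with constant correlation is equivalent to efficient testing at level $\exp(-c'\|\boldsymbol\theta\|^2)$, up to a constant factor in signal strength. No structure of the signal set is involved.

## 5. Conclusions

For independent observations with one change away from the ends, the weights of a CUSUM estimator can be derived in polynomial time from any powerful test that is valid under the pooled law. The error is of the order of the sample size of the test divided by the logarithm of its reciprocal level. Up to constant factors in the sample size, no efficient estimator improves in order on the one derived from the best efficient test.

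The result concerns what is computationally possible. Its constants and polynomial degree are large, and no numerical study is reported. We do not know whether the factor 50 can be reduced to $1+o(1)$, which would make the equivalence preserve sharp thresholds. The proof relies on exchangeability, so dependent observations need a different argument.

## Supplementary Materials

### S1. Proof of Proposition 1

The proof combines the hybrid argument (Yao, 1982), the inequality for conditionally symmetric increments (de la Peña, 1999), a PAC-Bayesian change of measure (McAllester, 1999) and online-to-batch averaging (Cesa-Bianchi et al., 2004). The shrinking pool lets us read one process both forward and backward in time.

Let $\Xi_t$ be the values, not the positions, of the tuples drawn at step $t$. Put
$$\mathcal H_t=(B_1,\Xi_1,Z_1,\dots,B_t,\Xi_t,Z_t).$$
Let $\mathcal F_t$ be the $\sigma$-field of events determined by $(\mathcal H_t,R_t)$ and invariant under permutations of $R_t$. Since $R_{t-1}=(B_t,R_t)$, these $\sigma$-fields increase. Write $w_{t,j}=Y_{t,j}u_t(X_{t,j})\in(-1,1)$, which is $\mathcal F_t$-measurable.

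**Lemma 1.** *Given $\mathcal F_t$, the list $R_t$ is in uniformly random order. Given $\mathcal F_{t-1}$, the pair $(w_{t,0},w_{t,j})$ is exchangeable for each $1\le j\le24$.*

*Proof.* We show by induction that $R_t$ is exchangeable given $\mathcal H_t$. This holds for $t=0$. If it holds for $t-1$, then $R_t$ is exchangeable given $(\mathcal H_{t-1},B_t)$. The conditional law of $(\Xi_t,Z_t)$ given $(\mathcal H_{t-1},B_t,R_t)$ is unchanged by permuting $R_t$. Hence $R_t$ is exchangeable given $\mathcal H_t$, which proves the first claim.

Next, $u_t$ is a function of $(\mathcal H_{t-1},\Xi_t)$, and the conditional law of $\Xi_t$ depends only on $R_t$. Swapping $W_{t,0}$ and $W_{t,j}$ therefore preserves the joint law of $(\mathcal H_{t-1},R_{t-1},\Xi_t)$. It fixes $u_t$ and every event of $\mathcal F_{t-1}$, and it swaps $w_{t,0}$ with $w_{t,j}$. ∎

Put $r=D/400$ and $\psi(w)=w-w^2/5$. Define
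$$A=\sum_{t=1}^m\log(1+w_{t,0}),\qquad K=\sum_{t=1}^m\log\{1+Z_tu_t(X_{t,0})\},\qquad\bar A=\frac1{24}\sum_{t=1}^m\sum_{j=1}^{24}\psi(w_{t,j}).$$

Let $\mathbb P$ be the law of the training sample, the sampled positions and $Z=(Z_1,\dots,Z_m)$. Let $\mathbb P_0$ be the law under which $Z$ instead consists of fair signs independent of the training sample and the sampled positions. Under $\mathbb P_0$, each $u_t$ is still defined by (2.2)–(2.3). Step 3 of the construction gives $d\mathbb P/d\mathbb P_0=e^K>0$. Thus
$$\mathbb E(e^{-K}U)=\mathbb E_0U\qquad\text{for every }U\ge0.\tag{S.1}$$

**Step 1: the power.** Let $f_t$ be (2.2) with the average taken over all ordered samples of size $m-t$ from $R_t$. Put $F_t=f_t(X_{t,0},Z_t)$. Let $F_0$ be $\beta+1$ minus the average of $\phi$ over all ordered samples of size $m$ from $R_0$.

Then $F_t$ and $f_t(W_{t,0})$ are $\mathcal F_t$-measurable. Also $\mathbb EF_0\le2\beta$ by Assumption 1(b), and $F_m=\beta+1-\phi(C_m)$.

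By Lemma 1, given $\mathcal F_{t-1}$, the observation $W_{t,0}$ followed by a uniform ordered sample from $R_t$ is a uniform ordered sample from $R_{t-1}$. Hence $\mathbb E\{f_t(W_{t,0})\mid\mathcal F_{t-1}\}=F_{t-1}$. It follows that
$$N=F_0\prod_{t=1}^m\frac{f_t(W_{t,0})}{F_{t-1}}=F_m\prod_{t=1}^m\frac{f_t(X_{t,0},Y_{t,0})}{f_t(X_{t,0},Z_t)}$$
has mean at most $2\beta$. So $N\le\sqrt\beta/2$ except with probability $4\sqrt\beta$.

By Hoeffding's inequality, $|\hat f_t(X_{t,0},y)-f_t(X_{t,0},y)|\le\beta/(4m)$ for all $t$ and both $y$, except with probability $4m\exp\{-M\beta^2/(8m^2)\}\le\beta$. Both functions are at least $\beta$, so their logarithms then differ by at most $1/(4m)$.

On these two events, (2.3) gives
$$A-K=\lambda\sum_{t=1}^m\log\frac{\hat f_t(X_{t,0},Z_t)}{\hat f_t(X_{t,0},Y_{t,0})}\ge\lambda\Big(\log\frac{F_m}N-\frac12\Big)\ge\lambda\log\frac{F_m}{\sqrt\beta}.$$
Since $F_m\ge\beta^{\phi(C_m)}$ and $\lambda\log(1/\beta)=D$, we obtain
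$$A-K\ge D/2-D\phi(C_m).\tag{S.2}$$

**Step 2: the level.** Let $I$ be the indicator that $(X_{1,0},\dots,X_{m,0})\in\mathcal E$, so that $\mathbb P\{I=0\}\le\beta$. Under $\mathbb P_0$ the list $C_m$ has law $\mu_0^m$. By (S.1) and Assumption 1(a),
$$\mathbb E\big[e^{-K}\{1+e^DI\phi(C_m)\}\big]\le2.$$
By Markov's inequality, except with probability $\beta+2e^{-r}$,
$$K\ge D\phi(C_m)-r.\tag{S.3}$$

**Step 3: the other members of each block.** Put $\chi(w)=w-w^2/4$, so that $|\chi(w)|\le5|w|/4$ on $[-1,1]$. Fix $j$ and let $V_t=\chi(w_{t,0})-\chi(w_{t,j})$. By Lemma 1, $V_t$ is symmetric given $\mathcal F_{t-1}$. Since $\cosh s\le e^{s^2/2}$,
$$\mathbb E\Big[\exp\Big\{\frac1{32}\Big(V_t-\frac{V_t^2}{64}\Big)\Big\}\,\Big|\,\mathcal F_{t-1}\Big]\le1.$$

We have
$$\frac{V_t^2}{64}\le\frac{25}{512}(w_{t,0}^2+w_{t,j}^2)\le\frac{w_{t,0}^2+w_{t,j}^2}{20}.$$
Moreover, for $-1<w\le1$,
$$w-\log(1+w)=w^2\int_0^1\frac{s\,ds}{1+sw}\ge(1-\log2)w^2\ge0.3w^2.$$
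Therefore
$$V_t-V_t^2/64\ge w_{t,0}-0.3w_{t,0}^2-\psi(w_{t,j})\ge\log(1+w_{t,0})-\psi(w_{t,j}).$$

Multiplying over $t$ gives $\mathbb E\exp[\{A-\sum_t\psi(w_{t,j})\}/32]\le1$. Averaging over $j$ and using convexity of the exponential gives $\mathbb E\exp\{(A-\bar A)/32\}\le1$. So, except with probability $e^{-r}$,
$$\bar A\ge A-32r.\tag{S.4}$$

**Step 4: from the sample to the population.** We use $e^s\le1+s+0.55s^2$ for $s\le0.2$, and $|\psi(w)|\le1.2|w|$. For $|w|\le1$ these give
$$e^{\psi(w)/8}\le1+\frac{w-w^2/10}8.$$
Hence every fixed score $g$ satisfies
$$\mathbb E_\mu\exp\big[\{\psi(Yg(X))-G(g)\}/8\big]\le1.\tag{S.5}$$

Let $\mathcal G_t$ be generated by $Z$, all sampled positions, $W_{1,0},\dots,W_{m,0}$, and $R_t$. These $\sigma$-fields decrease in $t$, and $u_t$ is $\mathcal G_t$-measurable. Under $\mathbb P_0$, the observations $W_{t,1},\dots,W_{t,24}$ are i.i.d. with law $\mu$ and independent of $\mathcal G_t$. Put
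$$U_t=\exp\Big[\frac18\sum_{j=1}^{24}\{\psi(w_{t,j})-G(u_t)\}\Big].$$
By (S.5), $\mathbb E_0(U_t\mid\mathcal G_t)\le1$. Also $U_s$ is $\mathcal G_t$-measurable for $s>t$. Integrating out $U_1,U_2,\dots$ in this order gives $\mathbb E_0\prod_tU_t\le1$.

By (S.1) and Markov's inequality, except with probability $e^{-r}$ under $\mathbb P$,
$$3\sum_{t=1}^mG(u_t)\ge3\bar A-K-r.\tag{S.6}$$

**Step 5: conclusion.** Inequalities (S.2) and (S.3) give
$$3A-K=3(A-K)+2K\ge\frac{3D}2-D\phi(C_m)-2r\ge\frac D2-2r.$$
With (S.4) and (S.6), this yields
$$3\sum_{t=1}^mG(u_t)\ge\frac D2-99r\ge\frac D4.$$
By concavity, $G(u)\ge D/(12m)$. The exceptional probabilities sum to $4\sqrt\beta+2\beta+4e^{-r}$, which is at most $5\sqrt\beta+4e^{-D/400}$. The count of calls is immediate from (2.2). ∎

### S2. Proof of Theorem 1

There are at most $J\log_2(4m)$ candidates, and each is evaluated at no more than $n$ points. This gives the stated cost.

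For the probability bounds we use the inequality
$$\mathbb Ee^{s\xi}\le\exp(s\,\mathbb E\xi+s^2\,\mathbb E\xi^2)\qquad\text{whenever }|s\xi|\le1.\tag{S.7}$$
For $s>0$ it implies that the mean of $25m$ independent copies of $\xi$ is within $s\,\mathbb E\xi^2+z/(25ms)$ of $\mathbb E\xi$, except with probability $2e^{-z}$.

Condition on the candidates. Consider one with exponent $d$ and score $u$, and write $a=a(u)$ and $v=v(u)$. Take $z=d/700$. Apply the deviation bound to $\xi=Yu(X)-u(X)^2/20$ with $s=1/50$, and to $u(X)$ with $s=1/160$. Except with probability $4e^{-d/700}$, the validation means $\bar\xi$ and $\hat b$ satisfy
$$\Big|\bar\xi-a+\frac v{20}\Big|\le\frac v{40}+\frac d{48m},\qquad|\hat b-\mathbb E_{\bar P}u|\le\frac v{160}+\frac d{96m}.\tag{S.8}$$

Sum over the dyadic values of $d$. Then (S.8) holds for all candidates with $d\ge d_0$, except with probability $8Je^{-d_0/700}$. (The bound is trivial if $e^{-d_0/700}>1/2$.)

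*Part (a).* A confirmed candidate that satisfies (S.8) has
$$a\ge\frac v{40}+\frac d{24m},\qquad|\hat b-\mathbb E_{\bar P}u|\le\frac a4.\tag{S.9}$$
If $P=Q$ then $a=0$, so (S.9) is impossible. This proves the second claim.

In general, (S.9) gives $\mathbb E_Qu-\hat b\ge3a/4$ and $\mathbb E_Qu^2\le2v\le80a$. By (S.7),
$$\mathbb E_Q\exp\{-(u-\hat b)/200\}\le e^{-a/600}.$$
The observations in (2.1) are independent of those used for training and validation. Hence, conditionally on the selected candidate and $\hat b$,
$$\exp\Big[\frac{(k-k_0)a}{600}-\frac1{200}\sum_{i=k_0+1}^k\{u(X_i)-\hat b\}\Big],\qquad k_0\le k\le k_2,$$
is a nonnegative supermartingale starting at one.

If $\hat k_0\ge k_0+h$, the sum is nonpositive at $k=\hat k_0$, so the supermartingale reaches $e^{ha/600}$. This has probability at most $e^{-ha/600}$. The left side of $k_0$ is symmetric. Taking $h=xm/\hat d$ and using $a\ge\hat d/(24m)$ proves (a) with $c=1/14400$.

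*Part (b).* Since $\mu\le2\mu_0$, Assumption 1 gives $1-2\beta\le2^me^{-D}$, so $D\le2m$. The grid therefore contains some $d^*\in(D/2,D]$, and Assumption 1 also holds with $d^*$ in place of $D$.

By Proposition 1, the corresponding score has $G(u)\ge d^*/(12m)$, except with probability $5\sqrt\beta+4e^{-D/800}$. Under (S.8),
$$\bar\xi\ge G(u)-\frac{d^*}{48m}\ge\frac{d^*}{16m}.$$
So this candidate is confirmed and $\hat d>D/2$. The argument for part (a), with $d_0=D/2$, completes the proof. ∎

### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Accept if either label occurs fewer than $2n$ times. This has probability at most $2e^{-n/10}\le2e^{-H/18}$.

Otherwise put $\ell=2h+1$. Reserve $k_1$ observations with label $-1$ and $n-k_1-\ell$ with label $1$. Repeat the following $H$ times.

1. Toss a fair sign and take $\ell$ unused observations with that label.
2. Insert them between the two reserved samples, and apply $\tilde k$ to the resulting sequence.
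3. Guess that the sign is $1$ if and only if $\tilde k\le k_1+h$.

Reject if at least $2H/3$ guesses are right.

Under an i.i.d. null the guesses are independent of the signs. Hoeffding's inequality then gives (a).

Under $(P,Q)$, the constructed sequence changes at $k_1$ if the sign is $1$, and at $k_1+\ell$ otherwise. So each guess is wrong with probability at most $\epsilon$. Given the labels and the reserved samples, the $H$ trials are i.i.d. By Markov's inequality, their conditional error probability is at most $1/6$ except with probability $6\epsilon$. Another application of Hoeffding's inequality gives (b). ∎

*Proof of Corollary 1.* Assume (T), and choose $\beta\le1/4$ with $5\sqrt\beta\le\epsilon/3$. Run the test on $i=\lceil\log_2(1/\beta)\rceil$ disjoint samples, and reject if any run rejects. Assumption 1 then holds with $m=iCn$ and $D=c'n/h-\log i\to\infty$. Since $m/D=O(h)$, Theorem 1(b) gives (L).

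Conversely, assume (L) with $\epsilon=1/20$. Apply Theorem 2 to sequences of length $Cn$ with tolerance $\lfloor Ch\rfloor$. Here $H$ is at least a constant multiple of $n/h$, and the type II error is at most $0.3+o(1)$. This gives (T). ∎

### S4. Threshold selection and proof of Corollary 2

**Lemma 2.** *Suppose that for some $\tau$ the test $\mathbb I\{T\ge\tau\}$ satisfies Assumption 1(a) and has type II error at most $\beta/2$. Then, with probability at least $1-\beta$, one of the tests of Section 2.2.3 satisfies Assumption 1 with the same $D$.*

*Proof.* Choose $\tau'$ with $\mu^m\{T<\tau'\}\le\beta\le\mu^m\{T\le\tau'\}$. Every threshold in $[\tau,\tau']$ gives a test satisfying Assumption 1. Each $T^{(l)}$ falls in this interval with probability at least $\beta/2$, and $(1-\beta/2)^L\le\beta$. ∎

*Proof of Corollary 2.* Choose $\beta\le1/4$ with $6\sqrt\beta\le\epsilon/2$. Put $m=\lfloor n_0/(50+L)\rfloor$ and $m'=\lfloor m/2\rfloor$. Since $\kappa$ is at most a constant times $\sigma^2$, the signal condition with $C$ large ensures that $m\ge2$ and that $m$ is of order $n$.

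For a labelled sample define
$$\boldsymbol S=\frac1{m'}\sum_{i=1}^{m'}Y_i(X_i-X_{i+m'})(X_i-X_{i+m'})^\top .$$
Its mean is $\boldsymbol\Delta/2$ under $\mu^m$ and $\mathbf 0$ under $\mu_0^m$. Apply Section 2.2.3 to both $\|\boldsymbol S\|_{\max}$ and $\|\boldsymbol S\|_{\rm op}$, so that $J=2L$.

In case (a), each entry of a summand is sub-exponential at scale $\sigma^2$. In case (b), so is each quadratic form in a unit vector. Also, the operator norm of a symmetric matrix is at most twice its largest absolute quadratic form over a net of $9^p$ unit vectors.

Bernstein's inequality and a union bound (Vershynin, 2018, Sections 2.8 and 4.4) now apply. Under both laws, and in the relevant norm,
$$\mathbb P\{\|\boldsymbol S-\mathbb E\boldsymbol S\|\ge\kappa/4\}\le2N_p\exp(-c_0m\kappa^2/\sigma^4).$$
Here $c_0>0$ is universal, $N_p=p^2$ in case (a), and $N_p=9^p$ in case (b).

For $C$ large, the test $\mathbb I\{\|\boldsymbol S\|\ge\kappa/4\}$ therefore has both errors at most $e^{-D}\le\beta/2$, where $D=c_0m\kappa^2/(2\sigma^4)$. Increasing $C$ makes $D$ exceed any given constant. Lemma 2 and Theorem 1(b), applied conditionally on the thresholds, finish the proof. ∎

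### S5. Proof of Corollary 3

Put $m=\lceil576\rho^6\rceil$, $\boldsymbol\vartheta=\boldsymbol\theta/\sqrt m$ and $t=\|\boldsymbol\vartheta\|^2\le1$.

*Labelled data.* Given one copy $\boldsymbol\xi$ of $\boldsymbol\theta+\boldsymbol\varepsilon$, draw independent standard normal vectors $\boldsymbol g_1,\dots,\boldsymbol g_m$ with average $\bar{\boldsymbol g}$. The vectors $\boldsymbol\xi/\sqrt m+\boldsymbol g_i-\bar{\boldsymbol g}$ are i.i.d. $N(\boldsymbol\vartheta,\mathbf I_q)$. Multiply each by a fair sign $Y_i$. The 25 copies thus yield $25m$ labelled observations with $P=N(-\boldsymbol\vartheta,\mathbf I_q)$ and $Q=N(\boldsymbol\vartheta,\mathbf I_q)$.

*The test.* Let $\phi=\varphi(m^{-1/2}\sum_iY_iX_i)$. Under $\mu^m$ the argument is distributed as $\boldsymbol\theta+\boldsymbol\varepsilon$, so Assumption 1(b) holds.

Under $\mu_0^m$ it is distributed as $s\boldsymbol\theta+\boldsymbol\varepsilon$, where $s$ is an independent average of $m$ fair signs. By the Cauchy–Schwarz inequality, the level is at most
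$$\big(e^{-2D-1}\,\mathbb Ee^{s^2\rho^2}\big)^{1/2}\le e^{-D-1/2}(1-2\rho^2/m)^{-1/4}\le e^{-D}.$$
Proposition 1 thus gives a score with $G(u)\ge D/(12m)$, with the probability stated there.

*Linearization.* Let $\boldsymbol\delta=\mathbb E\{u(\boldsymbol\varepsilon)\boldsymbol\varepsilon\}$, with $u$ held fixed. We have
$$a(u)=\mathbb E\{u(\boldsymbol\varepsilon)e^{-t/2}\sinh(\boldsymbol\vartheta^\top\boldsymbol\varepsilon)\},\qquad\mathbb E\{e^{-t/2}\sinh(\boldsymbol\vartheta^\top\boldsymbol\varepsilon)-\boldsymbol\vartheta^\top\boldsymbol\varepsilon\}^2=\sinh t-t\le t^3.$$
Hence $|a(u)-\boldsymbol\delta^\top\boldsymbol\vartheta|\le t^{3/2}\le1/(24m)$. By Bessel's inequality, $v(u)\ge e^{-t/2}\,\mathbb Eu(\boldsymbol\varepsilon)^2\ge\|\boldsymbol\delta\|^2/2$. Therefore
$$\boldsymbol\delta^\top\boldsymbol\vartheta\ge\frac D{24m}+\frac{\|\boldsymbol\delta\|^2}{20}\ge\|\boldsymbol\delta\|\sqrt{\frac D{120m}}.$$
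It follows that $\boldsymbol\delta^\top\boldsymbol\theta/\|\boldsymbol\delta\|\ge\sqrt{D/120}$ and $\|\boldsymbol\delta\|\ge1/(24m)$.

A Monte Carlo estimate of $\boldsymbol\delta$ from $M'$ draws has mean squared error at most $q/M'$. With $M'$ polynomial in $(q,\rho,1/\beta)$, its normalization $\hat{\boldsymbol\delta}$ is within $1/(100\rho)$ of $\boldsymbol\delta/\|\boldsymbol\delta\|$, except with probability $\sqrt\beta$. Then
$$\hat{\boldsymbol\delta}^\top\boldsymbol\theta\ge\sqrt{D/120}-1/100\ge\sqrt D/13.\qquad∎$$

## References

Cai, T., W. Liu, and Y. Xia (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association 108*, 265–277.

Canonne, C. L., G. Kamath, A. McMillan, A. Smith, and J. Ullman (2019). The structure of optimal private tests for simple hypotheses. In *ACM Symposium on Theory of Computing*.

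Cesa-Bianchi, N., A. Conconi, and C. Gentile (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory 50*, 2050–2057.

Chen, S. X., B. Guo, and Y. Qiu (2019). Multi-level thresholding test for high dimensional covariance matrices. arXiv:1910.13074.

Daskalakis, C. and N. Golowich (2024). Is efficient PAC learning possible with an oracle that responds "yes" or "no"? In *Conference on Learning Theory*.

de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *The Annals of Probability 27*, 537–564.

Dette, H., G. Pan, and Q. Yang (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *Journal of the American Statistical Association 117*, 444–454.

Friedman, J. H. (2004). On multivariate goodness-of-fit and two-sample testing. Technical report, Stanford Linear Accelerator Center.

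Gerber, P. R., Y. Han, and Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Helmbold, D. P. and M. K. Warmuth (1995). On weak learning. *Journal of Computer and System Sciences 50*, 551–573.

Hore, R. and A. Ramdas (2026). Conformal changepoint localization. arXiv:2602.06267.

Kothari, P. K. and R. Livni (2018). Improper learning by refuting. In *Innovations in Theoretical Computer Science*.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics 40*, 908–940.

Londschien, M., P. Bühlmann, and S. Kovács (2023). Random forests for change point detection. *Journal of Machine Learning Research 24*.

Luo, X., C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang (2026). Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

McAllester, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning 37*, 355–363.

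Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika 41*, 100–115.

Vadhan, S. and C. J. Zheng (2012). Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In *ACM Symposium on Theory of Computing*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D., Y. Yu, and A. Rinaldo (2021). Optimal covariance change point localization in high dimensions. *Bernoulli 27*, 554–575.

Xu, C., L. Shu, Y. Chen, and Q. Yang (in press). A data-adaptive integrated approach to covariance change point detection in high-dimensional settings. *Statistica Sinica*. doi:10.5705/ss.202025.0327.

Yadav, A. K., C. Cadir, Y. Y. Shkel, and M. Gastpar (2026). Locally private parametric methods for change-point detection. arXiv:2602.13619.

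Yao, A. C. (1982). Theory and applications of trapdoor functions. In *IEEE Symposium on Foundations of Computer Science*.
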